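\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Zq}{\mathbb{Z}_q}

\begin{document}
\title{MAC with Adaptive Actions and Feedback at the Informed Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-alphabet multiple-access channel (MAC) with action-dependent states of Dikstein, Permuter and Shamai when the informed encoder has two further abilities. Each action may depend on the states already generated, and each channel input may depend on the outputs already produced. Actions and inputs are applied to the same $n$ cells in two passes, whose orders are fixed in advance. We show that the known single-letter region remains the capacity region of every such channel if and only if $\mu=0$. Here $\mu\in[0,\frac12]$ is the asymptotic fractional matching number, per cell, of the pairs of cells that both passes visit in the same order. Thus neither ability helps alone, and the two do not help together when the second pass runs backwards, but together they can increase capacity when it runs forwards. For every $\mu$ we prove a single-letter outer bound, and we give a family of channels, indexed by $k\geq2$, for which this bound is the capacity region for all choices of the orders. In this family the largest private rate is $2\log k$ with opposite orders and $(k+1)\log k$ with equal orders. For any channel, the sum capacity moves at most a fraction $\mu$ of the way from its nonadaptive value to the logarithm of the output alphabet size, and this fraction is the best possible. The capacity region of a general channel with $\mu>0$ remains open.
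\end{abstract}

\section{Introduction}

Channels with action-dependent states describe systems that are operated in two passes. In the first pass the transmitter acts on the medium and observes the result. In the second pass it chooses the channel inputs, knowing everything that it has observed. A memory that is written, read back and then rewritten is the standard example. Coding theorems for these channels usually take each pass to be open loop. However, a device that reads a cell just after acting on it can use that reading before it moves on, in either pass. It is therefore natural to ask whether the open-loop capacity is a limit for such a device as well.

We consider this question for the Action-MAC of Dikstein, Permuter and Shamai \cite{DPS}. In that model an uninformed encoder knows a common message. An informed encoder knows the common message and a private one, selects the actions, and sees the whole state sequence before selecting its inputs. We let the actions depend on the earlier states (\emph{adaptive actions}) and let the informed encoder's inputs depend on the earlier outputs (\emph{feedback}). The uninformed encoder receives neither states nor feedback. The answer turns out to depend on a feature that plays no role in open-loop coding, namely the relative order in which the two passes visit the cells.

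Coding with states known at the transmitter was introduced by Shannon \cite{Shannon}, and the noncausal case was solved by Gel'fand and Pinsker \cite{GP}. Somekh-Baruch, Shamai and Verd\'u \cite{SSV} solved the MAC with a common message and one informed encoder. Weissman \cite{Weissman} introduced action-dependent states and found the point-to-point capacity. The main theorem of \cite{DPS} contains the noncausal results of \cite{SSV} and \cite{Weissman}. A variant in which the action encoder lacks the private message was treated by Ramachandran, Pillai and Prabhakaran \cite{RPP}.

The closest earlier results concern one ability at a time. Merhav and Weissman \cite{MW} showed that feedback does not increase the Gel'fand--Pinsker capacity. Choudhuri and Mitra showed that adaptive actions do not increase the point-to-point capacity \cite{CM1}, although they can improve state estimation \cite{CM2}. When the states are known only causally, Kramer's in-block memory framework shows that feedback from one cell to another does not help \cite{Kramer}. Gains from feedback are known in different settings: with one-step state lookahead \cite{Lookahead}, for a MAC with independent messages and strictly causal states \cite{LSY}, and under a secrecy constraint \cite{Dai}. We are not aware of an earlier capacity result for the combination of adaptive actions, feedback and noncausal state knowledge.

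In this work we extend the converse of \cite{DPS} to encoders with both abilities, and we determine exactly for which orders it survives. The relevant parameter is a fractional matching density $\mu$. If $\mu=0$, the region of \cite{DPS} is the capacity region. If $\mu>0$, there are channels for which it is not. We prove an outer bound for all $\mu$, and a family of channels attains it for all orders. The gain can be large: for every $\epsilon>0$ there is a channel whose capacity is below $\epsilon$ with either ability alone, and above $1/\epsilon$ with both when the passes have the same order. Our model also covers the two extensions proposed in the conclusions of \cite{DPS}, noisy state observations and actions taken by the uninformed encoder. These two require only standard arguments.

The converse rests on an identity for two arbitrary orders. For opposite orders it reduces to the sum identity of Csisz\'ar and K\"orner \cite{CK}, and for equal orders it uses the decomposition behind the conservation law of directed information \cite{Massey}. The idea that present outputs can describe future states, subject to an information constraint, goes back to Gossner, Hern\'andez and Neyman \cite{GHN}. One step in evaluating our example is a known entropy inequality for random subsets \cite{Anari}, whose short proof we include.

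Section \ref{sec:def} defines the model and the parameter $\mu$. Section \ref{sec:main} states the capacity results and their special cases. Achievability is proved in Section \ref{sec:ach} and the converse in Section \ref{sec:conv}. Section \ref{sec:part} solves the family of channels for which the gain occurs, and Section \ref{sec:concl} concludes.

\section{Notation and Problem Definition}\label{sec:def}

Capital letters are random variables, lower case letters are their values, and calligraphic letters are their alphabets. We write $S^i=(S_1,\dots,S_i)$ and $Y_F=(Y_j)_{j\in F}$. Logarithms are to base $2$, and $D(\cdot\|\cdot)$ is relative entropy. All alphabets are finite, except in Case 5 of Section \ref{sec:special}.

A channel is a pair of transition laws $P_{S|X_1,A}$ and $P_{Y|X_1,X_2,A,S}$. The Action-MAC of \cite{DPS} is the case in which the first law does not depend on $X_1$ and the second does not depend on $A$.

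A block consists of $n$ cells, numbered in the order of the first pass. A \emph{schedule} is a sequence $\pi=(\pi_n)_{n\geq1}$, where $\pi_n$ is a permutation of $\{1,\dots,n\}$ and $\pi_n(i)$ is the time at which the second pass visits cell $i$. The set of cells that precede $i$ in the second pass is
\[
F_i=\{j:\pi_n(j)<\pi_n(i)\}.
\]

\begin{definition}
A $((2^{nR_1},2^{nR_2}),n)$ code for the schedule $\pi$ has independent uniform messages $M_1$ and $M_2$, which take $\lceil2^{nR_1}\rceil$ and $\lceil2^{nR_2}\rceil$ values. Put $M=(M_1,M_2)$. The code consists of encoding functions
\begin{equation}
X_1^n=f_1(M_1),\qquad A_i=f_{A,i}(M,S^{i-1}),\qquad X_{2,i}=f_{2,i}(M,S^n,Y_{F_i}),
\end{equation}
and a decoding function $g(Y^n)$. The states and outputs are generated according to
\begin{align}
p(s_i|m,s^{i-1})&=P_{S|X_1,A}(s_i|x_{1,i},a_i),\label{eq:stateLaw}\\
p(y_i|m,s^n,y_{F_i})&=P_{Y|X_1,X_2,A,S}(y_i|x_{1,i},x_{2,i},a_i,s_i).\label{eq:outLaw}
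\end{align}
A nonnegative pair $(R_1,R_2)$ is achievable if there are such codes, one for each $n$, with $\Pr\{g(Y^n)\neq M\}\to0$. The closure of the set of achievable pairs is the capacity region $\cC(\pi)$.
\end{definition}

Randomized encoders give the same region, since their randomness can be fixed at its best value.

\begin{definition}
Write $j\prec i$ if $j<i$ and $\pi_n(j)<\pi_n(i)$, that is, if both passes visit $j$ before $i$. Let $G_n$ be the graph on the cells whose edges are these pairs. A fractional matching assigns nonnegative weights to the edges so that the total weight at each cell is at most $1$. Let $\nu_n$ be the largest total weight of a fractional matching. The \emph{concordance} of the schedule is
\begin{equation}
\mu=\liminf_{n\to\infty}\frac{\nu_n}{n}\in\Big[0,\frac12\Big].
\end{equation}
\end{definition}

The \emph{backward} schedule $\pi_n(i)=n+1-i$ has $\mu=0$. The \emph{forward} schedule $\pi_n(i)=i$ has $\mu=\frac12$. Any intermediate value is obtained by visiting $n,n-1,\dots,m+1$ and then $1,\dots,m$, where $m=\lfloor2\mu n\rfloor$.

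We use two standard facts about fractional matchings \cite[Chs.~1--2]{SU}.
\begin{itemize}
\item \emph{Duality:} there are $w_1,\dots,w_n\in[0,1]$ such that
\begin{equation}
\sum_{i=1}^n w_i=\nu_n,\qquad w_i+w_j\geq1\ \text{ whenever } j\prec i.\label{eq:cover}
\end{equation}
\item \emph{Half-integrality:} some fractional matching of total weight $\nu_n$ has all its weights in $\{0,\frac12,1\}$.
\end{itemize}

\section{Capacity Results for the Adaptive Action-MAC}\label{sec:main}

\subsection{Capacity Region}

Let $\cP$ be the compact set of joint distributions of the form
\begin{equation}
P_{X_1,A}\,P_{S|X_1,A}\,P_{U,X_2|X_1,A,S}\,P_{Y|X_1,X_2,A,S},\label{eq:form}
\end{equation}
where $U$ takes values in a fixed alphabet of size $|\mathcal S||\mathcal X_2|+2$. For any distribution $P$ of the form \eqref{eq:form}, define
\begin{align}
t(P)&=I(X_1;Y), & r(P)&=I(A,U;Y|X_1)-I(U;S|X_1,A),\nonumber\\
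d(P)&=I(U;S|X_1,A), & e(P)&=I(X_2;Y|X_1,A,U,S).
\end{align}
Let $\cR$ be the set of nonnegative pairs such that $R_2\leq r(P)$ and $R_1+R_2\leq t(P)+r(P)$ for some $P\in\cP$. Written out, these conditions are
\begin{align}
R_2&\leq I(A,U;Y|X_1)-I(U;S|X_1,A),\nonumber\\
R_1+R_2&\leq I(X_1,A,U;Y)-I(U;S|X_1,A).\label{eq:R}
\end{align}
For the Action-MAC this is the region of \cite[Theorem 1 and Corollary 3]{DPS}.

Given $P_0,P_1\in\cP$, put $\bar f=(1-\mu)f(P_0)+\mu f(P_1)$ for $f\in\{t,r,d,e\}$. Let $\cR_\mu$ be the set of nonnegative pairs that, for some $P_0,P_1\in\cP$, satisfy
\begin{align}
R_2&\leq\bar r+\Delta,\nonumber\\
R_1+R_2&\leq\bar t+\bar r+\Delta,\label{eq:Rmu}
\end{align}
where
\begin{equation}
\Delta=\min\big\{\,\bar d,\ \bar e,\ \mu\,[d(P_1)+e(P_1)]\,\big\}.\label{eq:Delta}
\end{equation}
Both regions are closed, because $\cP$ is compact and the four functionals are continuous. If $\mu=0$ then $\Delta=0$, so $\cR_0=\cR$.

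\begin{theorem}\label{thm:main}
Let $\pi$ be a schedule with concordance $\mu$.
\begin{enumerate}
\item For every finite-alphabet channel,
\[
\cR\subseteq\cC(\pi)\subseteq\cR_\mu .
\]
The region $\cR$ is achieved without adaptive actions and without feedback.
\item If $\mu>0$, there are Action-MACs for which $\cC(\pi)=\cR_\mu\neq\cR$.
\end{enumerate}
Consequently, $\cR$ is the capacity region of every finite-alphabet channel under $\pi$ if and only if $\mu=0$.
\end{theorem}

Part 1 is proved in Sections \ref{sec:ach} and \ref{sec:conv}. Part 2 follows from Theorem \ref{thm:part} in Section \ref{sec:part}.

The term $\Delta$ can be read as follows. The quantity $d$ is the rate spent on Gel'fand--Pinsker binning. The quantity $e$ is a rate that the input could still carry to a receiver that knew the state. If $j\prec i$, the unused rate $e$ of cell $j$ may pay the binning cost $d$ of cell $i$. The three terms in \eqref{eq:Delta} bound the total payment by the demand, by the supply, and by the availability of pairs $j\prec i$.

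\begin{lemma}\label{lem:mix}
Let $P^{(1)},\dots,P^{(m)}$ have the form \eqref{eq:form}, with arbitrary finite alphabets for $U$, and let $(\lambda_l)$ be a probability vector. There is a $P\in\cP$ such that
\begin{align*}
f(P)&=\textstyle\sum_l\lambda_lf(P^{(l)})\quad\text{for } f=d \text{ and } f=e,\\
f(P)&\geq\textstyle\sum_l\lambda_lf(P^{(l)})\quad\text{for } f=r \text{ and } f=t+r.
\end{align*}
In particular, $\cR$ is convex and does not grow if the alphabet of $U$ is enlarged.
\end{lemma}

The Appendix contains the proof. The next two corollaries give weaker but more transparent forms of the outer bound. Let $\cR_{\rm free}$ be the set of nonnegative pairs with
\[
R_2\leq I(A,S,X_2;Y|X_1),\qquad R_1+R_2\leq I(X_1,A,S,X_2;Y)
\]
for some unrestricted distribution of $(X_1,A,S,X_2)$. This corresponds to an informed encoder that can dictate the state.

\begin{corollary}\label{cor:mink}
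For every finite-alphabet channel and every schedule,
\begin{equation}
\cC(\pi)\subseteq(1-\mu)\cR+\mu\,\cR_{\rm free}.\label{eq:mink}
\end{equation}
In particular, the largest sum rates $C_\Sigma(\pi)$ in $\cC(\pi)$ and $C_\Sigma$ in $\cR$ satisfy
\begin{equation}
C_\Sigma(\pi)\leq C_\Sigma+\mu\,(\log|\mathcal Y|-C_\Sigma).\label{eq:sum}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Take a pair that satisfies \eqref{eq:Rmu}. Under $P_1$, the chain rule and \eqref{eq:form} give
\[
r+d+e=I(A,U;Y|X_1)+I(X_2;Y|X_1,A,U,S)\leq I(A,S,X_2;Y|X_1)=:b_1 .
\]
Put $b_0=r(P_0)$ and $\bar b=(1-\mu)b_0+\mu b_1$. The third term of \eqref{eq:Delta} gives $R_2\leq\bar b$ and $R_1+R_2\leq\bar t+\bar b$. We may assume $b_0\geq0$: otherwise replace $U$ by a constant in $P_0$, which makes $b_0$ nonnegative and leaves $t(P_0)$ unchanged.

For $t,b\geq0$, let $T(t,b)$ be the polygon with vertices $(0,0)$, $(0,b)$, $(t,b)$ and $(t+b,0)$. These vertices are linear in $(t,b)$. Hence
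\[
(R_1,R_2)\in T(\bar t,\bar b)\subseteq(1-\mu)\,T(t(P_0),b_0)+\mu\,T(t(P_1),b_1).
\]
The two polygons on the right lie in $\cR$ and $\cR_{\rm free}$, respectively. Sum rates in $\cR_{\rm free}$ are at most $\log|\mathcal Y|$, which gives \eqref{eq:sum}.
\end{IEEEproof}

\begin{corollary}\label{cor:noaux}
For every finite-alphabet channel and every schedule, each pair in $\cC(\pi)$ satisfies
\begin{align}
R_2&\leq I(A;Y|X_1)+I(X_2;Y|X_1,A,S),\nonumber\\
R_1+R_2&\leq I(X_1,A;Y)+I(X_2;Y|X_1,A,S)\label{eq:noaux}
\end{align}
for some $P\in\cP$.
\end{corollary}

\begin{IEEEproof}
Use $\Delta\leq\bar e$ and apply Lemma \ref{lem:mix} to $P_0$ and $P_1$. This gives one $P\in\cP$ with $R_2\leq r+e$ and $R_1+R_2\leq t+r+e$. By the chain rule and \eqref{eq:form},
\begin{align}
r+e&=I(A,S,X_2;Y|X_1)-I(S;U,Y|X_1,A)\nonumber\\
&\leq I(A,S,X_2;Y|X_1)-I(S;Y|X_1,A)\label{eq:slack}\\
&=I(A;Y|X_1)+I(X_2;Y|X_1,A,S).\nonumber
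\end{align}
Adding $t$ gives the second inequality.
\end{IEEEproof}

For nonadaptive Gaussian codes, the bound \eqref{eq:noaux} is \cite[Lemma 6]{DPS}.

\subsection{Special cases}\label{sec:special}

\emph{Case 1: The Action-MAC of \cite{DPS}.} A code that uses neither ability is a code for the backward schedule. Theorem \ref{thm:main} therefore gives the capacity region $\cR$. Replacing $U$ by $(A,U)$ and using the Markov chain $X_1-A-S$ turns \eqref{eq:R} into the expressions of \cite[Theorem 1]{DPS}.

\emph{Case 2: One ability at a time.} Without feedback, the order of the second pass does not affect the joint distribution. Without adaptive actions, the order of the first pass does not. In either case the orders may be taken to be opposite, so the capacity region is $\cR$. This extends the point-to-point statements of \cite{MW} and \cite{CM1} to the MAC.

\emph{Case 3: Noisy state observations and actions at the uninformed encoder.} Suppose that the output depends on a hidden state $S^\circ$, that $(S^\circ,S)$ is drawn according to $P_{S^\circ,S|X_1,A}$, and that the informed encoder sees only $S$. Summing the joint distribution over the hidden states gives our model, with
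\[
P_{Y|X_1,X_2,A,S}(y|x_1,x_2,a,s)=\sum_{s^\circ}P(s^\circ|x_1,a,s)\,P(y|x_1,x_2,s^\circ).
\]
If the uninformed encoder takes actions that depend on $M_1$, let $X_1$ be the pair formed by its action and its input. Thus \eqref{eq:R} is the capacity region for both extensions proposed in \cite[Section VIII]{DPS}, with nonadaptive codes or with any schedule that has $\mu=0$.

\emph{Case 4: Deterministic channels, and states known at the decoder.} Suppose that $Y$ is a function of $(X_1,X_2,A,S)$, and choose $U=Y$. Alternatively, suppose that $S$ is a function of $Y$, and choose $U=X_2$. In both cases $e=0$ and \eqref{eq:slack} is an equality, so every pair satisfying \eqref{eq:noaux} lies in $\cR$. For these channels $\cC(\pi)=\cR$ under every schedule.

\emph{Case 5: The Gaussian Action-MAC.} Let $S_i=A_i+W_i$ and $Y_i=X_{1,i}+X_{2,i}+S_i+Z_i$. Here $(W_i)$ and $(Z_i)$ are independent i.i.d.\ zero-mean Gaussian sequences with positive variances, and $X_1$, $X_2$ and $A$ have average power constraints. For every schedule, the chain rule in the order of the second pass and of the first pass, respectively, gives
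\begin{align*}
I(M_2,S^n;Y^n|M_1)&\leq\sum_i\big[h(Y_i|X_{1,i})-h(Z_i)\big],\\
I(S^n;Y^n|M)&=\sum_iI(W_i;M,S^{i-1},Y^n)\geq\sum_i\big[h(W_i)-h(W_i|X_{1,i},A_i,Y_i)\big].
\end{align*}
The left sides are finite and their difference is $I(M_2;Y^n|M_1)$. By Fano's inequality, the variables of a uniformly chosen cell satisfy
\[
R_2\leq h(Y|X_1)+h(W|X_1,A,Y)-h(W)-h(Z)+o(1).
\]
The same argument bounds $R_1+R_2$, with $h(Y)$ in place of $h(Y|X_1)$. In the chosen cell the power constraints hold, $W$ is independent of $(X_1,A)$, and $Z$ is independent of $(X_1,X_2,A,W)$. Under these conditions, \cite[Lemma 7 and Section VI-C]{DPS} shows that jointly Gaussian variables with the same second moments maximize both expressions, and that nonadaptive codes achieve the resulting rates. Hence the Gaussian capacity region is also unchanged under every schedule.

\section{Proof of Achievability}\label{sec:ach}

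We show that $\cR\subseteq\cC(\pi)$. The scheme is the superposition and binning scheme of \cite{DPS}. We give the argument because our state law may depend on $X_1$. Typicality and the covering, packing and conditional typicality lemmas are those of \cite[Chs.~2--3]{EGK}.

\begin{IEEEproof}
Fix $P\in\cP$ and a nonzero pair that satisfies \eqref{eq:R}. Since $\cC(\pi)$ is closed, we may scale the pair by a factor slightly less than $1$. Then there is an $\tilde R>I(U;S|X_1,A)$ such that
\begin{equation}
R_1+R_2+\tilde R<I(X_1,A,U;Y),\qquad R_2+\tilde R<I(A,U;Y|X_1)\ \text{ if }R_2>0.\label{eq:rates}
\end{equation}
Let $0<\epsilon'<\epsilon$ be sufficiently small.

\emph{Code Construction:} Draw independent words $X_1^n(m_1)$ from $\prod P_{X_1}$. On each of them, superimpose conditionally independent words $A^n(m_1,m_2)$ drawn from $\prod P_{A|X_1}$. On each resulting pair, superimpose $\lceil2^{n\tilde R}\rceil$ conditionally independent words $U^n(m_1,m_2,l)$ drawn from $\prod P_{U|X_1,A}$.

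\emph{Encoding:} The encoders apply $X_1^n(m_1)$ and $A^n(m_1,m_2)$. Having seen $S^n$, the informed encoder selects the first $l$ for which $(X_1^n,A^n,S^n,U^n(m_1,m_2,l))$ is $\epsilon'$-typical, or $l=1$ if there is none. It draws $X_2^n$ from $\prod P_{X_2|X_1,A,S,U}$.

\emph{Decoding:} The decoder outputs the unique $(m_1,m_2)$ for which $(X_1^n(m_1),A^n(m_1,m_2),U^n(m_1,m_2,l),Y^n)$ is $\epsilon$-typical for some $l$.

\emph{Analysis of the probability of error:} Suppose that $(1,1)$ is sent.
\begin{itemize}
\item The triple $(X_1^n,A^n,S^n)$ is i.i.d., and the $U$-words are independent of $S^n$ given $(X_1^n,A^n)$. By the covering lemma, a suitable $l$ exists with probability tending to $1$.
\item In that event, the conditional typicality lemma shows that $(1,1)$ passes the decoder's test with probability tending to $1$.
\item For $m_2\neq1$, the pair $(A^n(1,m_2),U^n(1,m_2,l))$ is independent of $Y^n$ given $X_1^n(1)$. By the packing lemma and \eqref{eq:rates}, the probability that any such pair passes tends to $0$. If $R_2=0$, there are no such pairs.
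\item For $m_1\neq1$, the triple of codewords is independent of $Y^n$. The packing lemma and the first inequality in \eqref{eq:rates} apply.
\end{itemize}
The error probability, averaged over the codebook and the encoder's randomness, tends to $0$. Fixing both gives deterministic codes that use neither ability.
\end{IEEEproof}

\section{Proof of Converse}\label{sec:conv}

We now show that $\cC(\pi)\subseteq\cR_\mu$. The usual Gel'fand--Pinsker auxiliary variable contains the states on one side of a cell and the outputs on the other side. Here it must contain the states that are earlier in the first pass, in order to determine the action. Its outputs must be earlier in the second pass, in order to preserve the channel law. For a general schedule the two sets of cells are not complementary, and the sum identity leaves a remainder. We first compute this remainder and then bound it.

Fix a code of length $n$, and define
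\begin{equation}
V_i=(M,Y_{F_i}),\qquad U_i=(M,S^{i-1},Y_{F_i}),\qquad c_{ij}=I(S_i;Y_j|M,S^{i-1},Y_{F_j})\geq0 .
\end{equation}
Let $P^{(i)}$ be the distribution of $(X_{1,i},A_i,S_i,U_i,X_{2,i},Y_i)$. It has the form \eqref{eq:form}. Indeed, the state factor is correct by \eqref{eq:stateLaw}. The output factor is correct by \eqref{eq:outLaw}, since $(X_{1,i},A_i,S_i,U_i,X_{2,i})$ is a function of $(M,S^n,Y_{F_i})$. Write $t_i,r_i,d_i,e_i$ for the four functionals at $P^{(i)}$.

\begin{lemma}\label{lem:identity}
For every cell $i$ and every cell $j$, respectively,
\begin{equation}
\sum_{j\in F_i}c_{ij}=d_i,\qquad\sum_{i:\,i>j}c_{ij}=e_j.\label{eq:rowcol}
\end{equation}
Moreover,
\begin{equation}
\sum_{j=1}^nI(V_j;Y_j|X_{1,j})=\sum_{j=1}^nr_j+\sum_{(i,j):\,j\prec i}c_{ij}-\sum_{(i,j):\,i\prec j}c_{ij}.\label{eq:identity}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have
\begin{align*}
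\sum_{j\in F_i}c_{ij}&\stackrel{(a)}{=}H(S_i|M,S^{i-1})-H(S_i|U_i)\\
&\stackrel{(b)}{=}H(S_i|X_{1,i},A_i)-H(S_i|X_{1,i},A_i,U_i)=d_i,\\
\sum_{i:\,i>j}c_{ij}&\stackrel{(c)}{=}H(Y_j|U_j,S_j)-H(Y_j|M,S^n,Y_{F_j})\\
&\stackrel{(d)}{=}H(Y_j|X_{1,j},A_j,U_j,S_j)-H(Y_j|X_{1,j},A_j,U_j,S_j,X_{2,j})=e_j,
\end{align*}
where\\
$(a)$ is the chain rule for $Y_{F_i}$ in the order of the second pass,\\
$(b)$ holds by \eqref{eq:stateLaw} and because $(X_{1,i},A_i)$ is a function of $(M,S^{i-1})$,\\
$(c)$ is the chain rule for $(S_{j+1},\dots,S_n)$,\\
$(d)$ holds by \eqref{eq:outLaw} and because $(X_{1,j},A_j)$ is a function of $U_j$.

Since $A_j$ is a function of $U_j=(V_j,S^{j-1})$ and $X_{1,j}$ is a function of $V_j$,
\begin{align*}
r_j+d_j=I(U_j;Y_j|X_{1,j})&=I(V_j;Y_j|X_{1,j})+I(S^{j-1};Y_j|V_j)\\
&=I(V_j;Y_j|X_{1,j})+\sum_{i:\,i<j}c_{ij}.
\end{align*}
Sum over $j$ and use the first identity in \eqref{eq:rowcol}. This gives
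\[
\sum_jI(V_j;Y_j|X_{1,j})=\sum_jr_j+\sum_{(i,j):\,\pi_n(j)<\pi_n(i)}c_{ij}-\sum_{(i,j):\,i<j}c_{ij}.
\]
The pairs with $i<j$ and $\pi_n(j)<\pi_n(i)$ occur in both double sums and cancel. The pairs with $j\prec i$ remain in the first, and those with $i\prec j$ remain in the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the outer bound in Theorem \ref{thm:main}]
Let $(R_1,R_2)$ be achievable. There is a sequence $\epsilon_n\to0$ such that
\begin{align}
nR_2&\stackrel{(a)}{\leq}I(M_2;Y^n|M_1)+n\epsilon_n\nonumber\\
&\stackrel{(b)}{=}\sum_j\big[H(Y_j|M_1,Y_{F_j})-H(Y_j|V_j)\big]+n\epsilon_n\nonumber\\
&\stackrel{(c)}{\leq}\sum_jI(V_j;Y_j|X_{1,j})+n\epsilon_n\nonumber\\
&\stackrel{(d)}{\leq}\sum_jr_j+\Gamma+n\epsilon_n,\qquad\Gamma:=\sum_{(i,j):\,j\prec i}c_{ij},\label{eq:c2}
\end{align}
where\\
$(a)$ is Fano's inequality together with the independence of the messages,\\
$(b)$ is the chain rule in the order of the second pass,\\
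$(c)$ holds because $X_{1,j}$ is a function of $M_1$ and conditioning reduces entropy,\\
$(d)$ is \eqref{eq:identity} with its last, nonnegative sum dropped.

In the same way,
\begin{align}
n(R_1+R_2)&\leq\sum_j\big[H(Y_j)-H(Y_j|V_j)\big]+n\epsilon_n\nonumber\\
&=\sum_j\big[t_j+I(V_j;Y_j|X_{1,j})\big]+n\epsilon_n\nonumber\\
&\leq\sum_j(t_j+r_j)+\Gamma+n\epsilon_n.\label{eq:c12}
\end{align}

If $j\prec i$, then $j\in F_i$ and $i>j$. Hence \eqref{eq:rowcol} yields
\[
\sum_{j:\,j\prec i}c_{ij}\leq d_i,\qquad\sum_{i:\,j\prec i}c_{ij}\leq e_j .
\]
With the weights of \eqref{eq:cover}, it follows that
\begin{equation}
\Gamma\leq\sum_id_i,\qquad\Gamma\leq\sum_ie_i,\qquad
\Gamma\leq\sum_{(i,j):\,j\prec i}(w_i+w_j)c_{ij}\leq\sum_iw_i(d_i+e_i).\label{eq:Gamma}
\end{equation}

It remains to pass to single letters. Put $\mu_n=\nu_n/n$. Apply Lemma \ref{lem:mix} to $P^{(1)},\dots,P^{(n)}$ twice. The weights $(1-w_i)/(n-\nu_n)$ give a distribution $P_{0,n}\in\cP$, and the weights $w_i/\nu_n$ give $P_{1,n}\in\cP$. If $\nu_n=0$, choose $P_{1,n}$ arbitrarily. Then
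\[
\frac1n\sum_if(P^{(i)})\leq(1-\mu_n)f(P_{0,n})+\mu_nf(P_{1,n})\quad\text{for }f\in\{d,\,e,\,r,\,t+r\},
\]
and
\[
\frac1n\sum_iw_i(d_i+e_i)=\mu_n\,[d(P_{1,n})+e(P_{1,n})].
\]
By \eqref{eq:c2}--\eqref{eq:Gamma}, the inequalities \eqref{eq:Rmu} hold for $(\mu_n,P_{0,n},P_{1,n})$ up to the additive term $\epsilon_n$. Choose a subsequence along which $\mu_n\to\mu$ and both distributions converge in $\cP$. By continuity, $(R_1,R_2)\in\cR_\mu$. Since $\cR_\mu$ is closed, it contains $\cC(\pi)$.
\end{IEEEproof}

\section{The Partition Action-MAC}\label{sec:part}

In this section we construct channels for which the outer bound is the capacity region under every schedule and is strictly increasing in $\mu$. We define the channels, evaluate the outer bound, and then attain it with a zero-error code. We end with two consequences for point-to-point channels.

\subsection{Capacity and Channel Model}

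Fix an integer $k\geq2$ and put $q=k^{k+1}$. A \emph{partition} will mean a partition of $\Zq$ into $q/k$ blocks of size $k$. A \emph{slot} is the following action-dependent channel, with input and output in $\Zq$. Its action is either a special symbol $*$ or a partition.
\begin{itemize}
\item If the action is $*$, the state is a uniformly random partition. On input $x$, the output is uniform on the block of the state that contains $x$.
\item If the action is a partition $a$, the state is a uniformly random block of $a$. On input $x$, the output is $x$ if $x$ lies in that block. Otherwise it is a fixed element of the block.
\end{itemize}
In the first mode the encoder chooses a block and the channel chooses an element of it. In the second mode the roles are exchanged.

A cell of the \emph{partition Action-MAC} consists of two independent slots, both operated by the informed encoder, and a noiseless link from the uninformed encoder with an arbitrary finite alphabet $\mathcal X_1$. Thus
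\[
A=(A',A''),\quad S=(S',S''),\quad X_2=(X',X''),\quad Y=(X_1,Y',Y'').
\]
The state law depends only on $A$. The output law depends only on $(X_1,X_2,S)$, because the state of a slot reveals its mode. Hence this is an Action-MAC in the sense of \cite{DPS}.

\begin{theorem}\label{thm:part}
For the partition Action-MAC and every schedule with concordance $\mu$, we have $\cC(\pi)=\cR_\mu$. This region consists of the nonnegative pairs with
\begin{align}
R_2&\leq2\big(1+(k-1)\mu\big)\log k,\nonumber\\
R_1+R_2&\leq2\big(1+(k-1)\mu\big)\log k+\log|\mathcal X_1|.\label{eq:partRegion}
\end{align}
\end{theorem}

Taking the backward schedule shows that $\cR$ is given by \eqref{eq:partRegion} with $\mu=0$. The region \eqref{eq:partRegion} is strictly larger when $\mu>0$, so Theorem \ref{thm:part} implies part 2 of Theorem \ref{thm:main}.

\subsection{Converse}

We bound a weighted combination of $r$, $d$ and $e$, first for one slot and then for a cell. Let $p_a$ be the state distribution of a slot under action $a$. For $\alpha,\beta\in[1/k,1]$, put
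\[
\kappa(\alpha,\beta)=\max\{\beta k,\ k+1-\alpha k\}\,\log k .
\]

\begin{lemma}\label{lem:slot}
Fix a slot action $a$. Let $(S,X)$ have any joint distribution such that $S$ lies in the support of $p_a$, and let $Y$ be the slot output. For $\alpha,\beta\in[1/k,1]$,
\begin{equation}
\log q-H(Y)-\alpha D(P_S\|p_a)+\beta I(X;Y|S)\leq\kappa(\alpha,\beta).\label{eq:slot}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Note that $\log q=(k+1)\log k$ and $\log(q/k)=k\log k$.

Suppose first that $a$ is a partition. Then $S$ is the block of $a$ that contains $Y$, so $H(Y)=H(S)+H(Y|S)$. Also, $D(P_S\|p_a)=k\log k-H(S)$ and $I(X;Y|S)=H(Y|S)$. The left side of \eqref{eq:slot} equals
\[
(k+1-\alpha k)\log k-(1-\alpha)H(S)-(1-\beta)H(Y|S),
\]
which is at most $\kappa(\alpha,\beta)$.

Suppose now that $a=*$, and let $Q$ be the uniform distribution on $\Zq$. We have
\begin{align*}
I(X;Y|S)&=k\log k-[\log q-H(Y|S)],\\
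D(P_{S,Y}\|p_*\times Q)&=D(P_S\|p_*)+[\log q-H(Y|S)].
\end{align*}
Both terms on the right of the second line are nonnegative, and $\alpha,\beta\geq1/k$. The left side of \eqref{eq:slot} is therefore at most
\[
\beta k\log k+D(P_Y\|Q)-\frac1kD(P_{S,Y}\|p_*\times Q).
\]
It suffices to prove that
\begin{equation}
k\,D(P_Y\|Q)\leq D(P_{S,Y}\|p_*\times Q).\label{eq:subset}
\end{equation}

Let $B$ be the block of $S$ that contains $Y$. Under $p_*\times Q$, symmetry shows that $B$ has the uniform distribution $Q_k$ on the $k$-subsets of $\Zq$. Under the actual distribution, $B$ is also the block of $S$ that contains $X$, so $Y$ is uniform on $B$ given $B$. Put $\phi(y)=qP_Y(y)$. Then
\begin{align*}
k\,D(P_Y\|Q)&\stackrel{(a)}{=}E\Big[\log\prod_{y\in B}\phi(y)\Big]\\
&\stackrel{(b)}{\leq}D(P_B\|Q_k)+\log\sum_bQ_k(b)\prod_{y\in b}\phi(y)\\
&\stackrel{(c)}{\leq}D(P_B\|Q_k)\\
&\stackrel{(d)}{\leq}D(P_{S,Y}\|p_*\times Q),
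\end{align*}
where\\
$(a)$ holds because $Y$ is uniform on $B$,\\
$(b)$ is Jensen's inequality for the logarithm of $Q_k(B)\prod_{y\in B}\phi(y)/P_B(B)$,\\
$(c)$ is Maclaurin's inequality: the average product of $k$ out of $q$ nonnegative numbers is at most the $k$th power of their mean, and here the mean is $1$,\\
$(d)$ is the data processing inequality.\\
This proves \eqref{eq:subset}.
\end{IEEEproof}

Steps $(a)$--$(c)$ are the entropic independence of the uniform distribution on $k$-subsets, a special case of the results of \cite{Anari}.

\begin{lemma}\label{lem:cell}
For the partition Action-MAC, every $P\in\cP$ and all $\alpha,\beta\in[1/k,1]$ satisfy
\begin{equation}
r(P)+(1-\alpha)d(P)+\beta e(P)\leq2\kappa(\alpha,\beta).\label{eq:cell}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Condition on a value of $(X_1,A,U)$, with $A=(a',a'')$. Until the last paragraph, all quantities refer to this conditional distribution.

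Given $(S',X')$, the output $Y'$ is independent of $Y''$. Given $(S'',X'')$, the output $Y''$ is independent of $S'$. We may therefore apply Lemma \ref{lem:slot} to the first slot conditioned on each value of $Y''$, and to the second slot conditioned on each value of $S'$. Averaging and adding gives
\begin{align*}
2\kappa(\alpha,\beta)\geq{}&2\log q-\big[H(Y'|Y'')+H(Y''|S')\big]\\
&-\alpha\big[E\,D(P_{S'|Y''}\|p_{a'})+E\,D(P_{S''|S'}\|p_{a''})\big]\\
&+\beta\big[I(X';Y'|S',Y'')+I(X'';Y''|S)\big].
\end{align*}
The first bracket equals $H(Y',Y'')-I(S';Y'')$. The second equals $D(P_S\|p_{a'}\times p_{a''})+I(S';Y'')$. The third equals
\[
H(Y'|S',Y'')+H(Y''|S)-H(Y',Y''|S,X_2),
\]
which is at least $I(X_2;Y',Y''|S)$ because $H(Y'|S',Y'')\geq H(Y'|S,Y'')$. Since $(1-\alpha)I(S';Y'')\geq0$, we obtain
\[
2\log q-H(Y',Y'')-\alpha D(P_S\|p_{a'}\times p_{a''})+\beta I(X_2;Y',Y''|S)\leq2\kappa(\alpha,\beta).
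\]

Now average over $(X_1,A,U)$. The divergence averages to $d(P)$, and the mutual information averages to $e(P)$. The first two terms average to
\[
2\log q-H(Y',Y''|X_1,A,U)\geq I(A,U;Y|X_1)=r(P)+d(P).
\]
This proves \eqref{eq:cell}.
\end{IEEEproof}

We can now evaluate $\cR_\mu$. A minimum is at most any convex combination of its terms, so
\[
\Delta\leq\frac1k\,\bar e+\Big(1-\frac1k\Big)\mu\,[d(P_1)+e(P_1)].
\]
Apply Lemma \ref{lem:cell} to $P_0$ with $(\alpha,\beta)=(1,1/k)$ and to $P_1$ with $(\alpha,\beta)=(1/k,1)$. Since $\kappa(1,1/k)=\log k$ and $\kappa(1/k,1)=k\log k$,
\begin{align*}
\bar r+\Delta&\leq(1-\mu)\Big[r(P_0)+\frac1ke(P_0)\Big]+\mu\Big[r(P_1)+\Big(1-\frac1k\Big)d(P_1)+e(P_1)\Big]\\
&\leq2(1-\mu)\log k+2\mu k\log k\\
&=2\big(1+(k-1)\mu\big)\log k.
\end{align*}
Also $\bar t\leq\log|\mathcal X_1|$. Hence $\cR_\mu$, which contains $\cC(\pi)$, is contained in the region \eqref{eq:partRegion}.

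\subsection{Direct Part}\label{sec:direct}

The code is built from two components.

\emph{A single slot carries $\log k$ bits.} Use the fixed partition of $\{0,\dots,q-1\}$ into intervals of length $k$. Every block contains each residue modulo $k$ exactly once. The encoder inputs the element of the state that has the desired residue, and the decoder reads the residue of the output.

\emph{Two slots in cells $j\prec i$ carry $\log q$ bits.} In this paragraph, the subscripts $j$ and $i$ refer to the two chosen slots. To send $m\in\Zq$, the informed encoder proceeds as follows.
\begin{enumerate}
\item In the first pass it takes $A_j=*$ and observes the partition $S_j$.
\item Later in the first pass it takes $A_i=S_j+m$, the partition with every block translated by $m$. It observes a block $S_i$. By construction, $S_i-m$ is a block of $S_j$.
\item In the second pass it inputs any element of $S_i-m$ to the slot in cell $j$. The output $Y_j$ lies in $S_i-m$.
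\item Later in the second pass it inputs $Y_j+m$ to the slot in cell $i$. This element lies in $S_i$, so $Y_i=Y_j+m$.
\end{enumerate}
The decoder computes $m=Y_i-Y_j$. Step 2 uses an adaptive action and needs $j<i$. Step 4 uses feedback and needs $\pi_n(j)<\pi_n(i)$.

Now take a fractional matching of $G_n$ with total weight $\nu_n$ and weights in $\{0,\frac12,1\}$. For an edge of weight $z$, form $2z$ pairs of slots, each with one slot in either end of the edge. The weights at a cell sum to at most $1$ and the cell has two slots, so all the pairs can be chosen disjoint. This gives $2\nu_n$ pairs and leaves $2n-4\nu_n$ single slots. Together they carry
\[
2\nu_n(k+1)\log k+(2n-4\nu_n)\log k=2\big(n+(k-1)\nu_n\big)\log k
\]
bits without error.

Let $(R_1,R_2)$ satisfy both inequalities of \eqref{eq:partRegion} strictly. Send as much of $M_1$ as possible over the noiseless link. The rest of $M_1$, together with $M_2$, is known to the informed encoder and has asymptotic rate
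\[
\max\{R_2,\ R_1+R_2-\log|\mathcal X_1|\}<2\big(1+(k-1)\mu\big)\log k.
\]
Since $\mu=\liminf\nu_n/n$, it fits into the slots for all large $n$. Taking the closure shows that the region \eqref{eq:partRegion} is contained in $\cC(\pi)$. This completes the proof of Theorem \ref{thm:part}.

\subsection{Action-dependent point-to-point channels}

When $|\mathcal X_1|=1$ we obtain the point-to-point model of \cite{Weissman}, and the sum capacity is its capacity.

\begin{corollary}\label{cor:sharp}
The following hold for finite-alphabet point-to-point channels with action-dependent states.
\begin{enumerate}
\item For every schedule with concordance $\mu$ and every $\mu'\in[0,\mu)$, there is a channel for which both \eqref{eq:mink} and \eqref{eq:sum} fail when $\mu$ is replaced by $\mu'$.
\item For every $\epsilon>0$ there is a channel whose capacity is less than $\epsilon$ with adaptive actions alone or with feedback alone, and greater than $1/\epsilon$ with both under the forward schedule.
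\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) For the partition channel with $|\mathcal X_1|=1$, we have $C_\Sigma=2\log k$ and $\log|\mathcal Y|=2(k+1)\log k$. By Theorem \ref{thm:part},
\[
\frac{C_\Sigma(\pi)-C_\Sigma}{\log|\mathcal Y|-C_\Sigma}=\frac{k-1}{k}\,\mu .
\]
This exceeds $\mu'$ for large $k$. Then \eqref{eq:sum} fails with $\mu'$, and so does \eqref{eq:mink}, which implies it.

2) Take the same channel and erase the whole output of each cell, independently, with probability $1-\eta$, where $\eta=k^{-1/2}$. The decoder and the feedback link both see the output after erasure. For a fixed distribution of $(A,S,U,X_2)$, erasure multiplies $I(A,U;Y)$ by $\eta$ and leaves $d$ unchanged. The new value of $r$ is thus $\eta(r+d)-d\leq\eta r$. By Lemma \ref{lem:cell} with $(\alpha,\beta)=(1,1/k)$, this is at most $2\eta\log k$. By Case 2 of Section \ref{sec:special}, the capacity with either ability alone is at most $2k^{-1/2}\log k$.

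Under the forward schedule, pair both slots of cell $2j-1$ with those of cell $2j$ and use the scheme of Section \ref{sec:direct}. If the first output is erased, use arbitrary inputs in the second cell. Each pair of cells becomes one use of a memoryless erasure channel with $q^2$ inputs, which delivers its input with probability $\eta^2$. The rate $\eta^2\log q\geq\log k$ per cell is therefore achievable. Letting $k$ grow proves the claim.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For finite alphabets and orders fixed in advance, we have determined when the capacity theorem of \cite{DPS} extends to an informed encoder with adaptive actions and feedback. It holds for all channels exactly when the concordance $\mu$ of the two passes is zero. For arbitrary $\mu$, the capacity region is contained in the single-letter region $\cR_\mu$. The partition channels attain this region under every schedule, and they show that the coefficient $\mu$ in the universal bound \eqref{eq:mink} cannot be lowered. Deterministic channels, channels whose decoder knows the state, and the Gaussian Action-MAC gain nothing under any schedule.

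We do not claim that $\cR_\mu$ is achievable for every channel when $\mu>0$, and the general capacity region in that case is open. We have also not treated feedback to the uninformed encoder, or orders that are themselves chosen from the observed states and outputs.

\appendices
\section{Proof of Lemma \ref{lem:mix}}

\begin{IEEEproof}
Let $J$ have distribution $(\lambda_l)$. Given $J=l$, let $(X_1,A,S,U,X_2,Y)$ have distribution $P^{(l)}$. Take $(U,J)$ as the new auxiliary variable. The state and output laws are the same for every $l$, so the new distribution has the form \eqref{eq:form}, and $I(J;S|X_1,A)=0$. Its values of $d$ and $e$ are therefore
\[
I(U;S|X_1,A,J)\quad\text{and}\quad I(X_2;Y|X_1,A,U,S,J),
\]
which are the required averages. Moreover,
\[
I(A,U,J;Y|X_1)\geq I(A,U;Y|X_1,J),\qquad I(X_1,A,U,J;Y)\geq I(X_1,A,U;Y|J).
\]
Subtracting $d$ from both sides gives the inequalities for $r$ and $t+r$.

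It remains to reduce the alphabet of the new auxiliary variable, which we again call $U$. The four functionals are determined by the distribution of $(X_1,A,S,X_2)$ and by the three entropies
\[
H(S|X_1,A,U),\qquad H(Y|X_1,A,U),\qquad H(Y|X_1,A,U,S).
\]
Fix $(x_1,a)$. Given this value, each of the three entropies is an average over $u$ of a continuous function of $P_{S,X_2|x_1,a,u}$. The same is true of the $|\mathcal S||\mathcal X_2|-1$ free entries of $P_{S,X_2|x_1,a}$. The support lemma \cite[Appendix C]{EGK} states that the averages of $K$ continuous functions on a probability simplex can be reproduced by a mixture of at most $K$ points. Hence $|\mathcal S||\mathcal X_2|+2$ values of $U$ suffice for each $(x_1,a)$. The same labels can be used for all $(x_1,a)$, because the three entropies are conditioned on $(X_1,A)$.
\end{IEEEproof}

\end{document}
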